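\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\const}{\operatorname{const}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\KL}{\operatorname{KL}}

\title{\textsc{Minimax Regret for Convex Bandits with Additive Losses}}
\author{Claude}
\date{Autonomous unpublished manuscript}

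\begin{document}
\maketitle

\begin{abstract}
We study bandit convex optimisation when each loss is a sum of $m$ unknown univariate convex
functions of known linear forms and only the total is observed. On every convex body in $\R^d$ we
obtain regret $O(\sqrt{mdn}\log^{3/2} n)$ over $n$ rounds against an adaptive adversary. For
$m \le d$ and large $n$ this is optimal up to the logarithmic factor. In particular, the minimax
regret for separable convex losses under arbitrary convex constraints is
$\tilde\Theta(d\sqrt n)$, where the best previous upper bound was $\tilde O(d^{3/2}\sqrt n)$.
\end{abstract}

\section{Introduction}
Fix a convex body $\cK \subset \R^d$, an integer $m \ge 1$ and a horizon $n \ge 4$. In round $t$ an
adversary, who may react to earlier rounds, picks directions $a_{t1},\dots,a_{tm} \in \R^d$ and a
loss $f_t : \cK \to \R$ such that:
\begin{enumerate}
\item[(a)] $f_t(x) = \sum_{j=1}^m g_{tj}(\ip{a_{tj}, x})$ for some real-valued functions $g_{tj}$;
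\item[(b)] each $g_{tj}$ is convex on the interval $\{\ip{a_{tj}, x} : x \in \cK\}$; and
\item[(c)] $f_t$ takes values in $[0,1]$.
\end{enumerate}
The learner is shown the directions but not the functions $g_{tj}$. It then plays $X_t \in \cK$ and
receives one number $Y_t \in [0,1]$. Given the past and all choices made by the two players in
round $t$, the mean of $Y_t$ is $f_t(X_t)$. Exact feedback, $Y_t = f_t(X_t)$, is a special case.
The regret is
\begin{align*}
R_n = \sup_{x \in \cK} \sum_{t=1}^n \big(f_t(X_t) - f_t(x)\big)\,.
\end{align*}

The principal example is that of \emph{separable} losses, $f_t(x) = \sum_{i=1}^d g_{ti}(x_i)$.
These arise when a budget is divided among activities with diminishing returns, or traffic is routed
through a congested network, and only the overall outcome can be measured. If $\cK$ is a box, then
one can run a one-dimensional algorithm in each coordinate. Once the constraints couple the
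coordinates, the best upper bound we know of is the $\tilde O(d^{3/2}\sqrt n)$ that holds for all
convex losses, while the lower bound is $\Omega(d\sqrt n)$. Our main result closes this gap.

\begin{theorem}\label{thm:main}
For every $\delta \in (0,1)$ there is a policy such that, against any adversary and with
probability at least $1-\delta$,
\begin{align*}
R_n \le \const \log(n) \sqrt{mn\big(d \log n + \log(1/\delta)\big)}\,.
\end{align*}
\end{theorem}

Taking $\delta = 1/n$ gives $\E[R_n] \le \const \sqrt{mdn}\log^{3/2} n$. No Lipschitz condition is
needed, and the bound does not depend on the shape of $\cK$. There is a matching lower bound on
every convex body.

\begin{theorem}\label{thm:lower}
Let $m \le d$ and suppose that $x_0 + [-\rho,\rho]^d \subset \cK$ with $\rho > 0$. Let
$\kappa \ge 1$ satisfy $\sum_{i \in S} |x_i - x_{0i}| \le \kappa \rho m$ for all $x \in \cK$ and
all sets $S$ of $m$ coordinates. Then for every policy there is an oblivious adversary, using
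coordinate directions and exact feedback, for which
\begin{align*}
\E[R_n] \ge \frac{1}{32\pi} \min\left\{\frac n\kappa,\, \sqrt{mdn}\right\}.
\end{align*}
\end{theorem}

For the cube, $\kappa = 1$. When $m = d$ one may take $\kappa = 1$ for any $\ell_p$ ball and
$\kappa = 3$ for the simplex $\{x \ge 0 : \sum_i x_i \le 1\}$. On these sets the minimax regret for
separable losses is therefore $\tilde\Theta(\min\{n, d\sqrt n\})$ at every horizon.

The policy behind Theorem~\ref{thm:main} keeps weights on an exponentially large set. For the usual
constraints of resource allocation it has an efficient variant. Recall that a family of sets is
laminar if any two members are disjoint or nested.

\begin{theorem}\label{thm:efficient}
Let $\cL$ be a laminar family of non-empty subsets of $\{1,\dots,d\}$ that contains the singletons.
Let $(b_S)_{S \in \cL}$ be positive and $\chi = \max_S b_S / \min_S b_S$. Suppose that
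\begin{align*}
\cK = \{x \ge 0 : x(S) \le b_S \text{ for all } S \in \cL\}
\quad\text{and}\quad
f_t(x) = \sum_{S \in \cL} g_{tS}(x(S))\,,
\end{align*}
where $x(S) = \sum_{i \in S} x_i$. There is a policy that runs in time polynomial in $d$, $n$ and
$\chi$ and has $\E[R_n] \le \const d \sqrt n \log^{3/2}(n\chi)$ against every oblivious adversary.
\end{theorem}

These bounds carry over to indivisible resources.

\begin{corollary}\label{cor:integer}
Suppose that in every round the directions are the rows of a totally unimodular matrix $A$, and that
$\cK = \{x : l \le Ax \le u\}$ is non-empty and bounded, with $l, u \in \Z^m$. Let the $g_{tj}$ be
convex sequences on the integers, and require (c) only on $\cK \cap \Z^d$. Then the regret bounds of
Theorems~\ref{thm:main} and~\ref{thm:efficient} hold for a learner restricted to $\cK \cap \Z^d$.
\end{corollary}

For instance, integer flows with convex edge costs in a network with $d$ edges can be learned with
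regret $\tilde O(d\sqrt n)$, whatever the capacities. Our last result shows that, at least for fixed
directions on a polytope, the rate $\sqrt{mdn}$ stops being optimal when $m$ is much larger than $d$.

\begin{theorem}\label{thm:many}
Suppose that the directions $a_1,\dots,a_m$ are the same in every round and that $\cK$ is a polytope
whose facet normals are multiples of them, so that $m \ge d$. There is a policy with
$\E[R_n] \le \const m^{1/3} d^{2/3} \sqrt n \log^{5/4} n$ against every oblivious adversary.
\end{theorem}

We do not determine the optimal rate for $m \gg d$. We also leave open whether the bound of
Theorem~\ref{thm:main} can be attained in polynomial time on a general convex body.

\paragraph{Related work}
Convex bandits go back to \citet{Kle04} and \citet{FKM05}. Regret $\tilde O(\sqrt n)$ against an
adversary was obtained in one dimension by \citet{BDKP15}, and in polynomial time in every dimension
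by \citet{BLE17}. The best bound for general convex losses is $\tilde O(d^{3/2}\sqrt n)$
\citep{BJLR26,HZ26}. \citet{RH26} proved a lower bound of order $d^{4/3}\sqrt n$ for large $n$, so
no guarantee for the whole convex class can yield Theorem~\ref{thm:main}. By contrast, separable
losses turn out to have the same worst-case rate as linear ones \citep{DHK07,BCK12}. This is a bandit
counterpart of the observation by \citet{HS90} that separable convex programs are little harder than
linear programs.

The closest work is that of \citet{SNNJ21}, who obtain $\tilde O(\sqrt{dn})$ regret when $m = 1$.
They use importance weighting on the real line, which is not available for a sum of several terms.
In resource allocation, \citet{FMP20} assume noisy gradient feedback, while \citet{ACG24} observe
only the total and prove $\tilde O(n^{2/3})$ regret for a fixed smooth and strongly concave return.
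The integer laminar problem is a special case of M$^\natural$-concave maximisation, for which
\citet{OS24} give regret of order $n^{2/3}$ in the stochastic setting and a computational hardness
result in the adversarial setting.

Our policy moves a sampled point towards the mean of the current distribution by a random factor.
This device, and Lemma~\ref{lem:transfer}, come from the one-dimensional kernel of \citet{BLE17}.
The new ingredient is Proposition~\ref{prop:main}: with the right law for the factor, a single random
contraction smooths all $m$ terms at once, and the result lies essentially in a known linear space of
dimension $\tilde O(m)$. We then use exponential weights for linear bandits \citep{DHK07,BCK12}, with
the bonus of \citet{BDH08}. Reducing a nonlinear bandit to a slightly misspecified linear one is a
known technique \citep{TS21}. Optimal design was combined with logarithmically many scales by
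\citet{Lat21}, for a single term whose direction is fixed but unknown.

\paragraph{Notation}
The Euclidean unit ball is $\BB$, and $\const$ denotes a universal constant whose value may change.
For a measure $p$ and a function $h$ on a finite set, $\ip{p, h} = \sum_z p(z) h(z)$. The mean of a
distribution $p$ on $\R^d$ is $\mu(p)$. The positive and negative parts of a real $x$ are $x_+$ and
$x_-$. Running time counts arithmetic operations on reals, elementary functions and uniform random
draws.

\section{Random contractions}\label{sec:contract}
Let $r \ge 1$ be an integer, let $U_1,\dots,U_r$ be independent and uniform on $[0,1]$, and set
\begin{align*}
\Lambda = \exp\left(-\frac{U_1 + \dots + U_r}{r}\right)
\qquad\text{and}\qquad \lambda = \E[\Lambda]\,.
\end{align*}
Jensen's inequality gives $\lambda \ge e^{-1/2} > 1/2$. For $\mu \in \cK$ and convex
$f : \cK \to [0,1]$, the smoothed loss is
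\begin{align*}
S_\mu f(z) = \E\big[f(\mu + \Lambda(z - \mu))\big]\,, \qquad z \in \cK\,.
\end{align*}
It can differ from $f$ by a constant amount. Even so, if $\mu$ is chosen correctly, then regret for
the smoothed loss controls regret for the true loss with no additive error.

\begin{lemma}\label{lem:transfer}
Let $p$ be a finitely supported distribution on $\cK$, $\mu = \mu(p)$ and $s = S_\mu f$. Then
$\Delta = \ip{p,s} - f(\mu)$ is non-negative, and for all $z \in \cK$,
\begin{align*}
\ip{p,s} - s(z) \ge \Delta + \lambda\big(f(\mu) - f(z)\big) \ge \lambda\big(\ip{p,s} - f(z)\big)\,.
\end{align*}
\end{lemma}

\begin{proof}
If $Z$ has law $p$ and is independent of $\Lambda$, then $\mu + \Lambda(Z - \mu)$ has mean $\mu$.
Hence $\Delta \ge 0$ by Jensen's inequality. Convexity gives
$s(z) \le (1-\lambda) f(\mu) + \lambda f(z)$, which is the first inequality. The second holds because
$\Delta \ge \lambda\Delta$.
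\end{proof}

\section{Reduction to linear bandits}\label{sec:reduction}
For $B \ge 1$, call a finite set $\cC \subset \cK$ a \emph{$B$-grid} if:
\begin{enumerate}
\item[(G1)] for every $x \in \cK$, some $z \in \cC$ lies in $(1 - 2/n)x + (2/n)\cK$; and
\item[(G2)] $\mu - (x - \mu)/B \in \cK$ for all $\mu \in \conv(\cC)$ and $x \in \cK$.
\end{enumerate}
The point in (G1) satisfies $f_t(z) \le f_t(x) + 2/n$ for all $t$. Applying (G2) to an interior point
$x$ shows that $\conv(\cC)$ is contained in the interior of $\cK$.

\begin{fact}\label{fact:grid}
Every convex body has a $dn$-grid with at most $(3dn)^d$ points that is not contained in a
hyperplane.
\end{fact}

\begin{proof}
The claim is affine invariant, so by John's theorem we may assume $\BB \subset \cK \subset d\BB$. Let
$\cC$ be a maximal $(1/n)$-separated subset of $(1-2/n)\cK$. Comparing volumes gives
$|\cC| \le (1 + 2dn)^d$. Every point of $(1-2/n)\cK$ is within $1/n$ of $\cC$, which gives (G1).
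Since $(1-2/n)\cK \supset \BB/2$ and $1/n \le 1/4$, it also shows that no hyperplane contains $\cC$.
Finally, (G2) holds because $\mu + (2/n)\BB \subset \cK$ and $\norm{x - \mu} \le 2d$.
\end{proof}

The next theorem, proved in Section~\ref{sec:ew}, applies to any convex losses with values in $[0,1]$.

\begin{theorem}\label{thm:ew}
Let $\cC$ be a $B$-grid. Suppose that in each round $t$ and for each $\mu \in \conv(\cC)$, the
learner knows a non-zero linear space $\cV$ of functions on $\cC$ such that $\dim \cV \le D$ and
\begin{align*}
\min_{P \in \cV} \max_{z \in \cC} |S_\mu f_t(z) - P(z)| \le 1/n\,.
\end{align*}
Then there is a policy for which $R_n \le \const \sqrt{Dn \log(2|\cC|/\delta)}$ with probability at
least $1 - \delta$.
\end{theorem}

\begin{proposition}\label{prop:main}
For losses satisfying (a)--(c) and any $B$-grid, the hypothesis of Theorem~\ref{thm:ew} holds with
\begin{align*}
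r = \lceil \log_2(2Bmn) \rceil \qquad\text{and}\qquad D = 14 m r^2\,.
\end{align*}
Moreover, $\cV$ is spanned by explicit functions that each depend on $z$ through at most one
$\ip{a_{tj}, z}$.
\end{proposition}

Theorem~\ref{thm:main} follows. It is trivial if $md > n$, because $R_n \le n$. Otherwise the grid of
Fact~\ref{fact:grid} has $D \le \const m \log^2 n$ and $\log|\cC| \le \const d \log n$.

\section{Proof of Proposition~\ref{prop:main}}\label{sec:prop}
On a logarithmic scale, multiplication by $\Lambda$ acts as an $r$-fold moving average. We begin with
the approximation property of such averages.

\begin{lemma}\label{lem:spline}
Let $w : [0,\infty) \to \R$ be continuous with $0 \le w(\tau) \le M e^{-\tau}$, and let
$W(\tau) = \E[w(\tau - \log\Lambda)]$. There is a function $P$ with $|W - P| \le M 2^{-r}$ on
$[0,\infty)$ that vanishes on $[r,\infty)$ and is a polynomial of degree less than $r$ on each
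interval $[i/6, (i+1)/6)$, $0 \le i < 6r$.
\end{lemma}

\begin{proof}
Define operators
\begin{align*}
\mathsf A w(\tau) = r\int_\tau^{\tau + 1/r} w(y)\,dy
\qquad\text{and}\qquad
\mathsf D w(\tau) = r\big(w(\tau + 1/r) - w(\tau)\big)\,.
\end{align*}
They commute, $(\mathsf A w)' = \mathsf D w$ and $W = \mathsf A^r w$. Thus
$W^{(r)} = \mathsf D^r w$, which is at most $(2r)^r M$ in absolute value. On each of the $6r$
intervals let $P$ be the Taylor polynomial of $W$ of degree $r-1$ at the midpoint. Since
$r! \ge (r/e)^r$, the error is at most
\begin{align*}
\frac{(2r)^r M}{12^r\, r!} \le M (e/6)^r \le M 2^{-r}\,.
\end{align*}
On $[r,\infty)$ we have $0 \le W \le M e^{-r}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Drop the index $t$ and fix $\mu \in \conv(\cC)$. Terms with $a_j = 0$ are constant and can be
ignored. We first split off the linear part of the loss and then smooth what remains.

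\paragraph{Step 1: Removing the tangents}
As $\mu$ is an interior point of $\cK$, each $g_j$ has a subgradient $c_j$ at $\ip{a_j,\mu}$. Write
\begin{align}
f(x) = f(\mu) + L(x - \mu) + \sum_{j=1}^m h_j(\ip{a_j, x - \mu})\,, \label{eq:split}
\end{align}
where $L(y) = \sum_j c_j \ip{a_j, y}$ and
$h_j(y) = g_j(\ip{a_j,\mu} + y) - g_j(\ip{a_j,\mu}) - c_j y$. Each $h_j$ is convex and non-negative,
and $h_j(0) = 0$. Hence $L(x - \mu) \le f(x) - f(\mu) \le 1$ for all $x \in \cK$. Using this at the
point given by (G2) shows that $L(x - \mu) \ge -B$. By \eqref{eq:split}, it follows that
$0 \le h_j \le 2B$ on the whole domain of $h_j$.

\paragraph{Step 2: Logarithmic coordinates}
Fix $j$ and a sign $\varsigma \in \{\pm 1\}$, and let
$\rho = \max_{x \in \cK} \varsigma\ip{a_j, x - \mu} > 0$. For $\tau > 0$ put
$w(\tau) = h_j(\varsigma \rho e^{-\tau})$, and define $w(0)$ as the monotone limit. Then $w$ is
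continuous, and convexity gives $0 \le w(\tau) \le 2B e^{-\tau}$. If
$\varsigma\ip{a_j, z - \mu} > 0$, then since $\Lambda < 1$ almost surely,
\begin{align*}
\E[h_j(\Lambda\ip{a_j, z - \mu})] = W(\tau(z))\,,
\qquad\text{where}\quad \tau(z) = \log\frac{\rho}{|\ip{a_j, z - \mu}|} \ge 0\,.
\end{align*}
Consider the $6r^2$ functions
\begin{align*}
z \mapsto \tau(z)^l\, \one\big\{\varsigma\ip{a_j, z - \mu} > 0,\ i \le 6\tau(z) < i+1\big\}\,,
\qquad 0 \le l < r\,,\quad 0 \le i < 6r\,.
\end{align*}
They depend only on $\cK$, $\mu$, $a_j$ and $\varsigma$. By Lemma~\ref{lem:spline}, their span over
both signs approximates $z \mapsto \E[h_j(\Lambda\ip{a_j, z - \mu})]$ to within $2B2^{-r}$ on $\cK$.
There is no error where $\ip{a_j, z-\mu} = 0$.

Let $\cV$ be spanned by these functions for all $j$ and $\varsigma$, the constants and the $m$
functions $\ip{a_j, z - \mu}$. The first two terms in \eqref{eq:split} contribute
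$f(\mu) + \lambda L(z - \mu)$ to $S_\mu f(z)$, and this lies in $\cV$. The total error is therefore
at most $2Bm2^{-r} \le 1/n$, and $\dim\cV \le 1 + m + 12mr^2 \le D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ew}}\label{sec:ew}
Given finitely many vectors $\phi(z)$ that span $\R^{D'}$ and a measure $\nu$ on their indices, let
$\Sigma(\nu) = \sum_z \nu(z)\phi(z)\phi(z)^\top$. We use the theorem of \citet{KW60}: a probability
measure $\nu$ that maximises $\det\Sigma(\nu)$ satisfies
$\phi(z)^\top \Sigma(\nu)^{-1}\phi(z) \le D'$ for all $z$, with equality on its support.

Let $H = \log(2|\cC|/\delta)$, $\eta = \sqrt{H/(Dn)}$ and $\gamma = 4\eta D$. We may assume that
$\gamma \le 1/2$, since otherwise $R_n \le n \le 8\sqrt{DnH}$.

\paragraph{Step 1: The policy}
Let $p_1$ be uniform on $\cC$. In round $t$, let $\mu_t = \mu(p_t)$ and let the coordinates of
$\phi$ be a basis of the space $\cV$ associated with $\mu_t$. Let $\nu_t$ be the Kiefer--Wolfowitz
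measure for $\phi$ on $\cC$, and define
\begin{align*}
q_t = (1-\gamma)p_t + \gamma\nu_t
\qquad\text{and}\qquad
k_t(z,z') = \phi(z)^\top \Sigma(q_t)^{-1}\phi(z')\,.
\end{align*}
Draw $Z_t \sim q_t$ and an independent copy $\Lambda_t$ of $\Lambda$, and play
$X_t = \mu_t + \Lambda_t(Z_t - \mu_t)$. Then update
\begin{align*}
\hat s_t(z) = Y_t k_t(z, Z_t)\,, \quad
\ell_t(z) = \hat s_t(z) - 3\eta k_t(z,z)\,, \quad
p_{t+1}(z) \propto p_t(z) e^{-\eta\ell_t(z)}\,.
\end{align*}

\paragraph{Step 2: The estimates}
Let $s_t = S_{\mu_t} f_t$, and let $\E_t$ condition on everything determined before $Z_t$ and
$\Lambda_t$ are drawn, including $f_t$. Since $\Sigma(q_t) \succeq \gamma\Sigma(\nu_t)$, we have
$|k_t| \le D/\gamma = 1/(4\eta)$. By the definition of $k_t$,
\begin{align}
\E_t[\hat s_t(z)^2] \le \E_t[k_t(z,Z_t)^2] = k_t(z,z)
\quad\text{and}\quad
\sum_z p_t(z) k_t(z,z) \le \frac{D}{1-\gamma} \le 2D\,. \label{eq:var}
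\end{align}
Also $\E_t[k_t(z,Z_t)P(Z_t)] = P(z)$ for all $P \in \cV$, while
$\E_t[\hat s_t(z)] = \E_t[k_t(z,Z_t)s_t(Z_t)]$. Choosing $P$ within $1/n$ of $s_t$ and applying
Cauchy--Schwarz,
\begin{align}
\big|\E_t[\hat s_t(z)] - s_t(z)\big| \le \frac{1 + \sqrt{k_t(z,z)}}{n} \le \frac{1}{\eta n}\,.
\label{eq:bias}
\end{align}
The last inequality uses only $k_t(z,z) \le D/\eta$ and $\eta D \le 1/8$.

\paragraph{Step 3: Regret for the smoothed losses}
Because $\eta|\ell_t| \le 1$, the standard bound for exponential weights gives, for all $z \in \cC$,
\begin{align*}
\eta\sum_t \big(\ip{p_t,\ell_t} - \ell_t(z)\big) \le \log|\cC| + \eta^2\sum_t \ip{p_t,\ell_t^2}\,.
\end{align*}
Let $\xi_t(z) = \eta\hat s_t(z) - \eta\ip{p_t,\hat s_t} + 2\eta^2\ip{p_t,\hat s_t^2}$. Substituting
$\ell_t^2 \le 2\hat s_t^2 + 2$ and using \eqref{eq:var}, we obtain
\begin{align}
3\eta^2\sum_t k_t(z,z) \le H + \sum_t \xi_t(z) + 8\eta^2 Dn\,. \label{eq:ew}
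\end{align}
Since $\eta|\hat s_t| \le 1/4$, we have $|\xi_t(z)| \le 1$ and
$\xi_t(z)^2 \le 3\eta^2\hat s_t(z)^2 + 4\eta^2\ip{p_t,\hat s_t^2}$. The inequality
$e^x \le 1 + x + x^2$ for $|x| \le 1$ and \eqref{eq:var} then show that
\begin{align*}
\log\E_t[e^{\xi_t(z)}] \le \E_t[\xi_t(z)] + 3\eta^2 k_t(z,z) + 8\eta^2 D\,.
\end{align*}
Apply Markov's inequality to the corresponding supermartingale and take a union bound. With
probability at least $1 - \delta/2$, for all $z \in \cC$,
\begin{align}
\sum_t \xi_t(z) \le H + \sum_t \E_t[\xi_t(z)] + 3\eta^2\sum_t k_t(z,z) + 8\eta^2 Dn\,.
\label{eq:conc}
\end{align}
By \eqref{eq:var} and \eqref{eq:bias},
$\E_t[\xi_t(z)] \le \eta(s_t(z) - \ip{p_t,s_t}) + 2/n + 4\eta^2 D$. Adding \eqref{eq:ew} and
\eqref{eq:conc} therefore yields
\begin{align}
\sum_t \big(\ip{p_t,s_t} - s_t(z)\big) \le \frac{2H + 2}{\eta} + 20\eta Dn \le \const\sqrt{DnH}\,.
\label{eq:smooth}
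\end{align}

\paragraph{Step 4: Regret for the true losses}
We have $\E_t[f_t(X_t)] = \ip{q_t,s_t} \le \ip{p_t,s_t} + \gamma$. Given $x \in \cK$, take $z$ from
(G1). By Lemma~\ref{lem:transfer},
\begin{align}
\sum_t \big(\E_t[f_t(X_t)] - f_t(x)\big)
\le 2 + \gamma n + \frac1\lambda \sum_t \big(\ip{p_t,s_t} - s_t(z)\big)\,. \label{eq:true}
\end{align}
The Azuma--Hoeffding inequality bounds $\sum_t (f_t(X_t) - \E_t[f_t(X_t)])$ by $\sqrt{nH}$ with
probability at least $1 - \delta/2$. Together with \eqref{eq:smooth} and \eqref{eq:true}, this proves
the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}
We use Assouad's method. Translate and scale so that $x_0 = 0$ and $\rho = 1$. Choose
$M = \lfloor d/m \rfloor$ disjoint sets of $m$ coordinates and let $S_1,\dots,S_n$ cycle through
them. Each coordinate is then used in at most $T = \lceil n/M \rceil$ rounds. Let
\begin{align*}
\alpha = \frac{1}{8\pi}\min\left\{\frac{1}{\kappa m}, \frac{1}{\sqrt T}\right\}
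\qquad\text{and}\qquad
\psi(y) = 2\cos(2\pi y)\one\{|y| \le 1/4\}\,.
\end{align*}
Draw $v$ uniformly from $\{\pm1\}^d$, draw $\varepsilon_1,\dots,\varepsilon_n$ independently from the
density $\psi^2$, and set
\begin{align*}
f_t(x) = \frac14 + \varepsilon_t + \alpha\sum_{i \in S_t}|x_i - v_i|\,.
\end{align*}
The last term is at most $\alpha(\kappa+1)m \le 1/2$ on $\cK$, so (a)--(c) hold. As $v \in \cK$,
\begin{align}
R_n \ge \alpha\sum_{t=1}^n\sum_{i \in S_t}|X_{ti} - v_i|\,. \label{eq:assouad}
\end{align}

Since $\int(\psi')^2 = 4\pi^2$, the Hellinger affinity between $\psi^2$ and its shift by $y$ is
\begin{align*}
1 - \tfrac12\norm{\psi - \psi(\cdot - y)}_{L^2}^2 \ge 1 - 2\pi^2y^2\,.
\end{align*}
Suppose that $v$ and $v'$ differ only in coordinate $i$. For any action, the two laws of the
observation differ by a shift of at most $2\alpha$ when $i \in S_t$, and they coincide otherwise.
Integrating out the rounds from last to first, the two laws of the whole interaction have affinity at
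least $(1 - 8\pi^2\alpha^2)^T \ge 7/8$. Their total variation distance is thus at most
$\sqrt{1 - (7/8)^2} < 1/2$. Because $|y-1| + |y+1| \ge 2$ for all $y$,
\begin{align*}
\E_v|X_{ti} - v_i| + \E_{v'}|X_{ti} - v'_i| \ge 1\,.
\end{align*}
Averaging \eqref{eq:assouad} over $v$ gives $\E[R_n] \ge \alpha mn/2$, and some fixed realisation of
the losses achieves this. If $n \ge M$, then $T \le 2n/M \le 4nm/d$, so
$mn/\sqrt T \ge \sqrt{mdn}/2$. If $n < M$, then $T = 1$ and $mn/\sqrt T \ge n/\kappa$. The claim
follows in both cases. \qed

\section{Proof of Theorem~\ref{thm:efficient}}
We run the policy of Section~\ref{sec:ew} with three changes. The bonus is removed, so that
$\ell_t = \hat s_t$. The observation is replaced by a Bernoulli variable with mean $Y_t$, which we
again call $Y_t$. Lastly, the Kiefer--Wolfowitz measure is replaced by one that covers only the
points the policy is likely to meet, an idea used for linear bandits by \citet{HK16}. We may assume
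that $d \le n$. Note that $m = |\cL| < 2d$.

\paragraph{Step 1: The grid}
Let $b = \min_S b_S$, $\epsilon = b/(dn)$, $B = \chi dn$ and
\begin{align*}
\cC = \{z \in \epsilon\Z^d : z_i \ge \epsilon \text{ for all } i,\
z(S) \le (1 - 1/n)b_S \text{ for all } S \in \cL\}\,.
\end{align*}
For $x \in \cK$, let $z_i = \epsilon(\lfloor (1-2/n)x_i/\epsilon \rfloor + 1)$. Then
$z - (1-2/n)x \in [0,\epsilon]^d \subset \cK/n$, so $z \in \cC$ and (G1) holds. For (G2), the point
$y = \mu - (x-\mu)/B$ has $y_i \ge \epsilon - \chi b/B = 0$ and
$y(S) \le (1 + 1/B)(1 - 1/n)b_S \le b_S$. Each $z(S)$ takes at most $B$ values on $\cC$, and
$|\cC| \le B^d$.

Take $r$ and $D$ from Proposition~\ref{prop:main}. Let $H = d\log B$, $\eta = \sqrt{H/(Dn)}$ and
$\gamma = 8\eta D$. As before, we may assume that $\gamma \le 1/2$.

\paragraph{Step 2: Dynamic programming}
Call a function on $\cC$ additive if it has the form $\sum_{S \in \cL} F_S(z(S))$. The members of
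$\cV$ are additive, and hence so is $\log p_t$. Inclusion makes $\cL$ a forest. Dynamic programming
over the subtotals $z(S)$, merging the children of a node one at a time, does the following in time
polynomial in $d$ and $B$. It maximises any additive function. For a distribution with additive
logarithm, it draws exact samples and computes the joint law of any pair $z(S), z(S')$.

We can therefore compute $\mu_t$ and the Gram matrix under $p_t$ of the functions that span $\cV$.
As $p_t$ has full support, this matrix identifies a basis $\phi$ among them.

\paragraph{Step 3: The exploration measure}
Let $D' = \dim\cV$. Given an oracle for linear optimisation over a compact set that spans $\R^{D'}$,
the algorithm of \citet{AK08} finds in polynomial time $D'$ points of the set such that every other
point is a combination of them with coefficients in $[-2,2]$. Apply it to $\phi(\cC)$ and let $\nu^0$
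be uniform on the output. Then $\phi(z)^\top\Sigma(\nu^0)^{-1}\phi(z) \le 4D^2$ on $\cC$.

For a candidate measure $\nu$, let $q = (1-\gamma)p_t + \gamma(\nu + \nu^0)/2$ and let $k$ be the
associated kernel. Define
\begin{align*}
G = \{z \in \cC : \phi(z)^\top\Sigma(\nu)^{-1}\phi(z) \le 4D\}
\qquad\text{and}\qquad
p^{Z}(z) \propto p_t(z)e^{-\eta k(z,Z)}\,.
\end{align*}
Then $\eta|k| \le 1$ on $G \times G$ and $\eta|k| \le D$ everywhere. A \emph{trial} draws $Z \sim q$,
$Z' \sim p_t$ and $Z'' \sim p^Z$. It fails if any of the three lies outside $G$. Let $\pi$ denote the
probability of failure.

Put $J = 1 + \lceil D\log_{3/2}(4D^2) \rceil$. Start from $\nu = \nu^0$ and run $JDn$ independent
trials. If none fails, accept and use $q_t = q$. Otherwise we have found some $z \notin G$. In that
case replace $\nu$ by $(1 - \frac{1}{2D})\nu + \frac{1}{2D}\delta_z$ and repeat.

By the matrix determinant lemma, a replacement multiplies $\det\Sigma(\nu)$ by at least
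$3(1 - \frac1{2D})^D \ge 3/2$. On the other hand, $\Sigma(\nu^0)^{-1}\Sigma(\nu)$ has trace at most
$4D^2$ and so determinant at most $(4D^2)^D$. Hence at most $J$ candidates are tested. Each one
contributes at most $\max_\pi \pi(1-\pi)^{JDn} \le 1/(JDn)$ to the expected failure probability of
the accepted candidate, which therefore satisfies $\E[\pi] \le 1/(Dn)$.

\paragraph{Step 4: The regret}
Define
\begin{align*}
\Psi_t(Z) = \log\ip{p_t, e^{-\eta k_t(\cdot,Z)}} + \eta\ip{p_t, k_t(\cdot,Z)} \in [0, 2D]\,.
\end{align*}
Since $Y_t \in \{0,1\}$, telescoping $\log p_t(z)$ gives
\begin{align}
\eta\sum_t \big(\ip{p_t,\hat s_t} - \hat s_t(z)\big) \le H + \sum_t \Psi_t(Z_t)\,. \label{eq:tele}
\end{align}
We claim that
\begin{align*}
\Psi_t(Z) \le \eta^2\ip{p_t,k_t(\cdot,Z)^2} + 4D\big(\one\{Z \notin G\} + p_t(G^c) + p^Z(G^c)\big)\,.
\end{align*}
This is immediate if $Z \notin G$ or $p^Z(G^c) > 1/2$. In the remaining case,
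\begin{align*}
\log\ip{p_t,e^{-\eta k_t(\cdot,Z)}}
&= \log\ip{p_t,\one_G e^{-\eta k_t(\cdot,Z)}} - \log(1 - p^Z(G^c)) \\
&\le -\eta\ip{p_t,\one_G k_t(\cdot,Z)} + \eta^2\ip{p_t,k_t(\cdot,Z)^2} + 2p^Z(G^c)\,,
\end{align*}
and the claim follows from $\eta\ip{p_t,\one_{G^c}k_t(\cdot,Z)} \le Dp_t(G^c)$.

Both \eqref{eq:var} and \eqref{eq:bias} hold conditionally on the accepted measure. Hence
$\E[\Psi_t(Z_t)] \le 2\eta^2D + 12/n$. The adversary is oblivious, so the comparator is fixed and we
may take expectations in \eqref{eq:tele} and \eqref{eq:true}. This gives
\begin{align*}
\E[R_n] \le 2 + \gamma n + 2\left(\frac{H + 14}{\eta} + 2\eta Dn\right)
\le \const d\sqrt n\log^{3/2}(n\chi)\,. \tag*{\qed}
\end{align*}

\section{Proof of Corollary~\ref{cor:integer}}
Interpolate each $g_{tj}$ linearly between consecutive integers. For $x \in \cK$, the polytope
$\{y : \lfloor Ax \rfloor \le Ay \le \lceil Ax \rceil\}$ contains $x$ and is contained in $\cK$. Its
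vertices are integral because $A$ is totally unimodular \citep{HK56}, and $f_t$ is affine on it. Thus
a random vertex $\tilde x$ with mean $x$, whose law does not depend on the loss, satisfies
$\E[f_t(\tilde x)] = f_t(x)$. In particular, (c) holds on all of $\cK$.

Run the continuous policy in the affine hull of $\cK$, and play $\tilde X_t$ whenever it asks for
$X_t$. The feedback has the required conditional mean. The differences
$f_t(\tilde X_t) - f_t(X_t)$ are bounded martingale differences. Their sum has mean zero and is at
most $\const\sqrt{n\log(2/\delta)}$ with probability at least $1 - \delta/2$. \qed

\section{Proof of Theorem~\ref{thm:many}}
Most rounds will estimate only a gradient, which has $d$ unknowns, using a small Gaussian
perturbation. The bias of this estimate is a small multiple of the quantity $\Delta$ in
Lemma~\ref{lem:transfer}, so occasional rounds of the earlier kind are enough to cancel it. For this
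to work, the size of the perturbation must follow the spread of the current distribution in every
direction $a_j$.

We may assume that $d \le n$, that $m \le n^2$ and that no $a_j$ is zero. Let $\cC$ be the grid of
Fact~\ref{fact:grid} and take $D \le \const m\log^2 n$ from Proposition~\ref{prop:main}. For a
distribution $p$ with full support on $\cC$ and $\alpha \in [0,1]$, define
\begin{align*}
\Gamma_j(p,\alpha) &= \max\Big\{\sum_z v(z)\ip{a_j, z - \mu(p)} : 0 \le v \le p,\
\sum_z v(z) = \alpha\Big\}\,, \\
\sigma_j(p) &= \inf_{0 < \alpha < 1}\frac{\Gamma_j(p,\alpha)}{\alpha(1-\alpha)}
\qquad\text{and}\qquad u_j(p) = -\log\sigma_j(p)\,.
\end{align*}
Let $e_j(p) > 0$ be the common mean of $\ip{a_j, Z - \mu(p)}_+$ and $\ip{a_j, Z - \mu(p)}_-$ when
$Z \sim p$.

\begin{lemma}\label{lem:spread}
The function $\sigma_j$ is concave and $e_j \le \sigma_j \le 4e_j$. Moreover, if
$y = |\ip{a_j, \mu(p') - \mu(p)}|/\sigma_j(p)$ is at most $1$, then
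\begin{align*}
u_j(p) + u_j(p') - 2u_j\big((p+p')/2\big) \ge y^2/25\,.
\end{align*}
\end{lemma}

\begin{proof}
Mixing feasible choices of $v$ shows that $\Gamma_j$ is concave in each argument, so $\sigma_j$ is
concave. As a function of $\alpha$, $\Gamma_j$ vanishes at $0$ and $1$ and has maximum $e_j$. Hence
$\alpha(1-\alpha)e_j \le \Gamma_j \le e_j$, which gives $e_j \le \sigma_j \le 4e_j$.

Write $\sigma = \sigma_j(p)$, $\sigma' = \sigma_j(p')$, $\bar\sigma = (\sigma + \sigma')/2$ and
$\bar p = (p+p')/2$. It suffices to prove that $\sigma_j(\bar p)^2 \ge \sigma\sigma'(1 + y^2/24)$. If
$|\sigma - \sigma'| \ge y\sigma/2$, then this follows from concavity, because
\begin{align*}
\frac{\bar\sigma^2}{\sigma\sigma'} = 1 + \frac{(\sigma - \sigma')^2}{4\sigma\sigma'}
\ge 1 + \frac{y^2}{24}\,.
\end{align*}
Otherwise $\bar\sigma \in [3\sigma/4, 5\sigma/4]$. Given $\alpha$, put
$\beta = \alpha(1-\alpha)y\sigma/(2\bar\sigma) \le \min\{\alpha, 1-\alpha\}$. Of $p$ and $p'$, take the
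optimal $v$ of mass $\alpha + \beta$ for the one with the larger mean in direction $a_j$, and the
optimal $v$ of mass $\alpha - \beta$ for the other. Averaging the two,
\begin{align*}
\Gamma_j(\bar p,\alpha)
\ge \bar\sigma\alpha(1-\alpha) - \bar\sigma\beta^2 - \frac{\beta|\sigma - \sigma'|}{2}
+ \frac{\beta y\sigma}{2}
\ge \bar\sigma\alpha(1-\alpha) + \frac{\beta y\sigma}{8}\,.
\end{align*}
Therefore
$\sigma_j(\bar p) \ge \bar\sigma + y^2\sigma^2/(16\bar\sigma) \ge \bar\sigma(1 + y^2/25)$, which is
enough.
\end{proof}

Let $C \ge 66$ be a sufficiently large universal constant, and set
\begin{align*}
\theta = \frac{(d/m)^{1/3}}{C\sqrt{\log n}}\,, \quad
\Xi = \frac{d}{\theta^2} + \theta D\,, \quad
\eta = \sqrt{\frac{d\log n}{n\Xi}}\,, \quad
\gamma = 66\eta\theta D\,.
\end{align*}
Since $\Xi \le \const d^{1/3}m^{2/3}\log^{3/2}n$, it suffices to prove that
$\E[R_n] \le \const\eta\Xi n$. This is trivial unless $\eta\Xi \le 1/264$, in which case
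$\gamma \le 1/4$ and $\eta \le \theta^2/4$. Note also that $66\theta \le 1$.

\paragraph{Step 1: The regulariser}
Let $p_0$ spread half its mass uniformly over $\cC$. Let it spread the other half equally over a list
of $2m$ points of $\cC$, one maximising each of the functions $\pm\ip{a_j,\cdot}$. Let $\cP$ be the
set of distributions with $p \ge p_0/n$. If $\omega_j$ is the length of the range of
$\ip{a_j,\cdot}$ on $\cC$, then Lemma~\ref{lem:spread} shows that
\begin{align}
\omega_j/(8mn) \le \sigma_j(p) \le 4\omega_j \qquad\text{for all } p \in \cP\,. \label{eq:range}
\end{align}
For weights $w \ge 0$ with $\sum_j w_j = d$, let
\begin{align*}
\Phi_w(p) = \frac12\log\det\Big(\sum_j w_j e^{2u_j(p)}a_ja_j^\top\Big)\,.
\end{align*}
This resembles the weighted barrier of \citet{LS14}, with the spreads $\sigma_j$ in place of slacks.
It is concave in $w$. When finite, the Cauchy--Binet formula shows that it is a smooth, convex and
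non-decreasing function of $(u_j)$, and hence convex in $p$. Given estimates
$\ell_1,\dots,\ell_{t-1}$, which are defined in Step 2, let
\begin{align*}
F_t(p) = \max_w\Big(\eta\sum_{i<t}\ip{p,\ell_i} + \ip{p,\log p} + \Phi_w(p)\Big)\,.
\end{align*}
Sion's minimax theorem, applied to the exponential of the bracket, gives a saddle point $(p_t,w)$
with $p_t \in \cP$. Abbreviate $\mu = \mu(p_t)$, $\sigma_j = \sigma_j(p_t)$ and
$Q = \sum_j w_ja_ja_j^\top/\sigma_j^2$. By the Kiefer--Wolfowitz theorem,
$a_j^\top Q^{-1}a_j \le \sigma_j^2$, with equality if $w_j > 0$. Hence
$\partial\Phi_w/\partial u_j = w_j$ at $p_t$.

Fix $p \in \cP$ and let $y_j = \ip{a_j,\mu(p) - \mu}/\sigma_j$. Let $u_j'$ be the one-sided derivative
of $u_j$ at $p_t$ in the direction $p - p_t$, and put
$\varphi_j(\tau) = u_j(p_t + \tau(p - p_t)) - u_j(p_t) - \tau u_j'$. This is convex, non-negative and
zero at $\tau = 0$. With $\tau = \min\{1, 1/|y_j|\}$, Lemma~\ref{lem:spread} gives
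\begin{align*}
\varphi_j(1) \ge \frac{\varphi_j(\tau) - 2\varphi_j(\tau/2)}{\tau}
\ge \frac{\min\{y_j^2,|y_j|\}}{25}\,.
\end{align*}
Now combine the first-order optimality of $p_t$ for this $w$ with the convexity of $\Phi_w$ in
$(u_j)$. The result is
\begin{align}
F_t(p) - F_t(p_t) \ge \KL(p,p_t) + \sum_j w_j\varphi_j(1)
\ge \KL(p,p_t) + \frac1{25}\sum_j w_j\min\{y_j^2,|y_j|\}\,. \label{eq:growth}
\end{align}

\paragraph{Step 2: The policy}
Take $\phi$, $\nu_t$ and $s_t$ as in Section~\ref{sec:ew}. Define $k_t$ using the measure
$q_t = \theta p_t + \gamma\nu_t$, whose total mass is $\theta + \gamma \le 1/2$. There are two kinds
of round.
\begin{itemize}
\item With probability $q_t(z')$ for each $z' \in \cC$, play $\mu + \Lambda_t(z' - \mu)$ and set
$\ell_t(z) = 66\theta Y_tk_t(z,z')$.
\item With the remaining probability, draw $\zeta \sim \mathcal N(0,\theta^2Q^{-1})$. Let
$\zeta_j = \ip{a_j,\zeta}/\sigma_j$, which has variance at most $\theta^2$, and let
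$M = \max_j|\zeta_j|$. If $M > 1/16$, play $\mu$ and set $\ell_t = 0$. Otherwise play $\mu + \zeta$
and set
\begin{align*}
\ell_t(z) = \frac{Y_t\ip{Q\zeta, z - \mu}}{\theta^2(1 - \theta - \gamma)}\,.
\end{align*}
\end{itemize}
The last action is feasible. Indeed, $\sigma_j/4 \le e_j(p_t)$ implies that the range of
$\ip{a_j,\cdot - \mu}$ on $\cK$ contains $[-\sigma_j/4,\sigma_j/4]$, and every facet normal is a
multiple of some $a_j$.

\paragraph{Step 3: Regret for the estimates}
Let
\begin{align*}
\Psi_t = \max_{p \in \cP}\big(\eta\ip{p_t - p,\ell_t} - F_t(p) + F_t(p_t)\big)\,.
\end{align*}
In a round of the first kind, $|k_t| \le D/\gamma$ and so $\eta|\ell_t| \le 1$. The relative entropy
in \eqref{eq:growth} then gives $\Psi_t \le \eta^2\ip{p_t,\ell_t^2}$. As
$\sum_z p_t(z)k_t(z,z) \le D/\theta$, these rounds contribute at most $66^2\eta^2\theta D$ to
$\E_t[\Psi_t]$.

In a round of the second kind with $M \le 1/16$, we have
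$\eta\ip{p_t - p,\ell_t} \le \sum_j w_j\beta_j|y_j|$, where
$\beta_j = 2\eta|\zeta_j|/\theta^2 \le 1/25$. The last term in \eqref{eq:growth} gives
$\Psi_t \le \frac{25}{4}\sum_j w_j\beta_j^2$, so these rounds contribute at most
$25\eta^2d/\theta^2$.

By \eqref{eq:range}, $F_1$ varies by at most $\log|\cC| + d\log(32mn)$ on $\cP$. Telescoping
$\min_\cP F_t$ shows that, for each fixed $p_\star \in \cP$,
\begin{align}
\E\sum_t\ip{p_t - p_\star,\ell_t}
\le \frac1\eta\Big(\const d\log n + \sum_t\E[\Psi_t]\Big) \le \const\eta\Xi n\,. \label{eq:ftrl}
\end{align}

\paragraph{Step 4: Cancelling the bias}
Write $f = f_t$ as in \eqref{eq:split}, and let $\Delta = \ip{p_t,s_t} - f(\mu) \in [0,1]$. With
$Z \sim p_t$ we have $\Delta = \sum_j\E[h_j(\Lambda\ip{a_j,Z - \mu})]$. Apply Jensen's inequality to
the positive and negative parts separately. Since $\lambda e_j(p_t) \ge \sigma_j/8$,
\begin{align*}
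\Delta \ge \sum_j\Delta_j\,,
\qquad\text{where}\quad \Delta_j = h_j(\sigma_j/8) + h_j(-\sigma_j/8)\,.
\end{align*}
Keep $h_j$ on $[-\sigma_j/16,\sigma_j/16]$ and continue it along its tangents outside. The new
function is non-negative, convex and $(16\Delta_j/\sigma_j)$-Lipschitz. Substituting it in
\eqref{eq:split} defines a convex $\tilde f$ on $\R^d$ with $\tilde f \le f$ on $\cK$. Moreover,
$\tilde f(\mu + \zeta) = f(\mu + \zeta)$ when $M \le 1/16$, and
\begin{align}
0 \le \E[\tilde f(\mu + c\zeta)] - f(\mu) \le 16c\theta\Delta \qquad\text{for } c \ge 0\,.
\label{eq:gauss}
\end{align}
By Gaussian integration by parts,
$\bar g = \E[\nabla\tilde f(\mu + \zeta)] = \theta^{-2}\E[\tilde f(\mu + \zeta)Q\zeta]$. Two
applications of convexity give, for $z \in \cC$,
\begin{align*}
f(z) \ge \ip{\nabla\tilde f(\mu + \zeta), z - \mu} + 2\tilde f(\mu + \zeta) - \tilde f(\mu + 2\zeta)\,.
\end{align*}
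Taking expectations and using \eqref{eq:gauss},
\begin{align}
\ip{\bar g, \mu - z} \ge f(\mu) - f(z) - 32\theta\Delta\,. \label{eq:grad}
\end{align}

We next bound the effect of the truncation. The points $\mu \pm \zeta/(16M)$ lie in $\cK$, so
$|L(\zeta)| \le 16M$ and $|\tilde f(\mu + \zeta)| \le 1 + 32M$. By \eqref{eq:range},
$|\ip{Q\zeta,z - \mu}| \le 8dmnM$. Rounds of the second kind therefore contribute
$\ip{\bar g,z - \mu}$ to $\E_t[\ell_t(z)]$, up to an error of at most
\begin{align*}
8dmn\theta^{-2}\,\E[M(1 + 32M)\one\{M > 1/16\}] \le 1/n\,.
\end{align*}
The inequality holds for large $C$ by the Gaussian tail bound, as $\theta^{-2} \ge C^2\log n$. In
these rounds $\ip{p_t,\ell_t} = 0$. By the argument for \eqref{eq:bias}, rounds of the first kind
contribute $66\theta s_t(z)$, up to an error of at most
$66\theta(1 + \sqrt{D/\gamma})/n \le 2/(\eta n)$. Hence \eqref{eq:grad} and Lemma~\ref{lem:transfer}
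give
\begin{align*}
\E_t[\ip{p_t,\ell_t} - \ell_t(z)] + \frac{5}{\eta n}
&\ge (1 + 66\theta\lambda)\big(f(\mu) - f(z)\big) + 34\theta\Delta \\
&\ge (1 + 66\theta\lambda)\big(f(\mu) - f(z) + 17\theta\Delta\big)\,.
\end{align*}
On the other hand, $\E_t[f(X_t)] \le f(\mu) + \theta\Delta + \gamma + 16\theta\Delta$. The three extra
terms come from $p_t$, from $\nu_t$ and from the Gaussian, whose linear part vanishes in expectation
because the truncation is symmetric.

Given a comparator $x$, take $z_\star$ from (G1) and let
$p_\star = (1 - 1/n)\delta_{z_\star} + p_0/n \in \cP$. Average the last display over
$z \sim p_\star$, sum over $t$ and apply \eqref{eq:ftrl}. We conclude that
\begin{align*}
\E[R_n] \le 3 + \gamma n + 5/\eta + \const\eta\Xi n \le \const\eta\Xi n\,. \tag*{\qed}
\end{align*}

\end{document}
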